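# Algorithmic Bias without Model Mis-specification

Claude

*Autonomous unpublished manuscript*

## Abstract

A correctly specified model that is fitted to an entire population has no bias against any group. This paper determines how much bias is unavoidable when the model is fitted to $n$ unbiased observations. Bias is the difference between group-level mean errors of the expected prediction, evaluated at the worst group. We obtain three results, with rates stated up to logarithmic factors. (1) For model families closed under scaling and differences, the best rate attainable by any algorithm is determined by the mis-specification of the best *linear* smoother. (2) With $D$ features, linear, probit and logit models can be fitted with bias of order $1/n$. A network with three ReLU units forces bias of order $n^{-1/2-1/(2D)}$ on every algorithm, and this rate is attainable for every fixed architecture built from the usual operations. (3) For variable selection and for shallow networks of growing width, we give matching upper and lower bounds in terms of sample size, model size, required accuracy and mis-specification.

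## 1 Introduction

### 1.1 Motivation and research questions

Suppose that many lenders each train a credit model on their own sample of borrowers. The samples are representative, the labels are correct, and the true default risk belongs to the model that the lenders use. Each lender makes errors, but one would hope that these errors average out. If some group is overcharged even on average across lenders, the bias is due to the learning procedure.

Fu, Liang and Zhang (2021) proposed studying this algorithmic part of bias in isolation. For linear and probit models fitted to the population, they showed that correct specification gives zero bias and that omitted variables generally do not. They also interpret a prediction as an expectation over training sets. With finite training sets, that interpretation raises three questions. Does correct specification still allow the bias to be removed? If not, which property of the model determines what remains? How does the remainder combine with the bias from mis-specification?

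We answer these questions for the best possible algorithm, so the lower bounds cannot be blamed on a choice of loss or optimizer.

### 1.2 Definitions

An individual has features $X\sim\mu$, an observed label $Z\in[0,1]$, and true risk $Y=h(X)=\mathbb E(Z\mid X)$. An algorithm, possibly randomized, maps $n$ independent copies of $(X,Z)$ to a risk score $\phi$ with values in $[0,1]$. Its expected prediction and prediction error are
$$\hat Y(x)=\mathbb E\,\phi(x),\qquad e(x)=\hat Y(x)-h(x).$$
For a binary group attribute $A$, the bias of Fu, Liang and Zhang is
$$\tau=\mathbb E(e\mid A=1)-\mathbb E(e\mid A=0).$$

We ask for protection of every group, without a list being supplied in advance. Write $\tilde\chi=\chi-\int\chi\,d\mu$ for the centered version of a function. Since $\Pr(A=1)\Pr(A=0)\tau=\operatorname{Cov}(A,e)$, the *worst-group bias* is
$$\sup_A\ \Pr(A=1)\Pr(A=0)\,|\tau|=\tfrac12\|\tilde e\|_{L^1(\mu)}. \tag{1}$$
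Splitting the population at a median of $e$ gives two groups of equal size with $|\tau|\ge\|\tilde e\|_{L^1(\mu)}$. Thus every lower bound on (1) also holds for $|\tau|$ between two equal groups.

A *model* is a class $\mathcal H$ of real functions. A data generating process (DGP) has *mis-specification at most $\varepsilon$* if some $h^*\in\mathcal H$ satisfies
$$h^*(X)\in[\tfrac18,\tfrac78]\ \text{almost surely},\qquad \|h-h^*\|_{L^2(\mu)}\le\varepsilon .$$
The distribution $\mu$ is arbitrary and unknown.

An algorithm has *accuracy $v$* if $\mathbb E\|\phi-h\|_{L^2(\mu)}^2\le v$ for all these DGPs. Let $B_n(\mathcal H,\varepsilon,v)$ be the infimum, over such algorithms, of the supremum of (1) over such DGPs. The *unavoidable bias*
$$B_n(\mathcal H)=B_n(\mathcal H,0,1)$$
corresponds to correct specification and no accuracy requirement.

Throughout, $n$ exceeds a constant and $c,C$ are positive constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. We make the usual measurability assumptions for empirical risk minimization.

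### 1.3 Fairness and bias–variance literature

Multiaccuracy and multicalibration control the errors of one trained model on a given family of groups (Hébert-Johnson et al., 2018; Kim et al., 2019). Sampling noise limits such guarantees to order $n^{-1/2}$. Errors averaged over training sets can be smaller: Angelopoulos (2026) obtains order $1/n$ for a fixed list of groups under an eigenvalue condition. Chen et al. (2018) and Than (2026) separate the contributions of sample size and model capacity to disparities in loss.

In regular parametric models, maximum likelihood has bias $O(1/n)$ at a fixed DGP (see Firth, 1993). Liu and Brown (1993) showed that singular problems admit no informative unbiased estimator. The closest earlier work is by Derumigny and Schmidt-Hieber (2023), who prove bias–variance lower bounds for arbitrary estimators, including in the sparse Gaussian sequence model. Proposition 2.3.2 uses a change of measure of their kind. The first case of Theorem 2.4.2 is a regression counterpart of their sparse result; see also Cai and Guo (2017).

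Our algorithm fits a model and then smooths its residuals. This idea appears in twicing (Tukey, 1977), bias-corrected matching (Abadie and Imbens, 2011) and augmented minimax linear estimation (Hirshberg and Wager, 2021). To our knowledge, the optimality of this scheme for all groups at once is new, as are the resulting distribution-free rates.

### 1.4 Summary of results

Theorem 2.2.3 shows that unavoidable bias is itself a form of mis-specification. Every algorithm with small bias yields a linear smoother that nearly reproduces the functions in the model. Conversely, a smoother that nearly reproduces their differences yields an algorithm with small bias.

The resulting rates are listed below, up to logarithmic factors. Here $D\ge2$, and the sizes $s$ and $m$ are smaller than $n$ by a polylogarithmic factor. In the last three rows $D$ is fixed.

| Correctly specified model | Unavoidable bias |
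|---|---|
| Linear, using $s$ of $D$ features | $\sqrt{s\min(D,n)}/n$ |
| Probit or logit | at most $1/n$ |
| One hidden layer of $m\ge3$ ReLU units | $\min\{m\,n^{-1/2-1/(2D)},\ \sqrt{m/n}\}$ |
| Any fixed architecture of Section 3.3 containing the three-unit networks | $n^{-1/2-1/(2D)}$ |

Thus bias suffers from a curse of dimensionality in models whose estimation error does not. Once a network has $n^{1/D}$ units, its unavoidable bias is as large as its whole estimation error.

Section 2 proves the characterization and treats variable selection and networks, including mis-specification and accuracy requirements. Section 3 treats probit, logit and general risk-score models.

## 2 Regression

We first reduce the problem to linear smoothing. We then develop a lower bound that is sensitive to model size and apply both tools to two families of models.

### 2.1 Data generating process

The regression models have the form $\mathcal H=\frac12+\mathcal F$, where $\mathcal F$ is *scale-closed*: $tu\in\mathcal F$ whenever $u\in\mathcal F$ and $t\in\mathbb R$. Sparse linear models, regression trees and networks with a linear output layer all have this form.

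We write $d\ge1$ for an upper bound on the pseudo-dimension of $\mathcal H$, and set
$$\rho=\sqrt{d\log n/n}.$$
All lower bounds use binary labels. The upper bounds allow any labels in $[0,1]$.

### 2.2 Correctly specified model

A *smoother of size $k$* is a measurable rule that assigns to each tuple $(x_1,\dots,x_k)$ a $k\times k$ matrix $T$ with zero diagonal and rows of Euclidean norm at most one. It predicts the value at each point linearly from the values at the other points, without amplifying noise.

Identify a function $u$ with the vector $(u(x_i))_{i\le k}$. The *error* of a smoother on a class $\mathcal U$ is the least $\lambda$ such that
$$\|u-Tu\|_1\le\lambda\sqrt k\,\|u\|_2\qquad\text{for all tuples and all }u\in\mathcal U .$$
Let $\lambda_k(\mathcal U)$ be the infimum of this error over smoothers. It measures mean absolute mis-specification relative to the root mean square of the signal. Taking $T=0$ shows that $\lambda_k\le1$.

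The following two propositions convert algorithms into smoothers and smoothers into algorithms.

**Proposition 2.2.1.** *If $\mathcal F$ is scale-closed, then*
$$B_n(\tfrac12+\mathcal F)\ \ge\ \frac{c\,\lambda_{36n}(\mathcal F)}{\sqrt n\,\log n}-\frac{C}{n^2}.$$

*Proof.* Take an algorithm whose worst-group bias is always at most $\beta$. Let $k=36n$ and fix $x_1,\dots,x_k$. Draw the training features as $x_{i_1},\dots,x_{i_n}$ with independent uniform indices. Put $s_l=2Z_l-1$, and let $\mathbb E_0$ denote expectation when the labels are fair coins.

Under the risk $\frac12+u$, the expected prediction at $x_i$ is the polynomial
$$M_i(u)=\mathbb E_0\Big[\phi(x_i)\prod_{l=1}^n(1+2u_{i_l}s_l)\Big].$$
Let $J$ be the Jacobian of $M$ at $0$. Since $\operatorname{Var}\phi(x_i)\le\frac14$, Cauchy–Schwarz gives, for every $u\in\mathbb R^k$,
$$|(Ju)_i|=2\Big|\operatorname{Cov}_0\Big(\phi(x_i),\sum_lu_{i_l}s_l\Big)\Big|\le\sqrt{n/k}\,\|u\|_2 .$$
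So the rows of $J$ have norm at most $\frac16$.

Let $\Pi$ be the matrix with all entries $1/k$, and put $J'=J+\Pi-\Pi J$. Its rows have norm at most $\frac12$, and $I-J'=(I-\Pi)(I-J)$. Define
$$T_{ii}=0,\qquad T_{ij}=J'_{ij}/(1-J'_{ii})\quad(j\ne i).$$
This is a smoother, and
$$\|u-Tu\|_1\le2\|(I-\Pi)(Ju-u)\|_1. \tag{2}$$

Fix $u\in\mathcal F$ with $\|u\|_2=\frac14$, and fix $g\in\{-1,1\}^k$. Consider
$$G(t)=k^{-1}g^\top(I-\Pi)\big(M(tu)-tu\big).$$
For $t\in[-1,1]$, the risk $\frac12+tu$ is correctly specified. Hence $|G(t)|\le2\beta$ by (1).

For complex $|t|\le2$, the product defining $M_i(tu)$ has mean squared modulus
$$(1+4|t|^2\|u\|_2^2/k)^n\le e^{1/36}.$$
Hence $|G(t)|\le5$ on this disc. By Cauchy's estimates, the Taylor polynomial of $G$ of degree $\ell$ is bounded by $2\beta+5\cdot2^{-\ell}$ on $[-1,1]$. Bernstein's inequality for polynomials then gives
$$|G'(0)|\le\ell\,(2\beta+5\cdot2^{-\ell}).$$

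Take $\ell=\lceil2\log_2n\rceil$, maximize over $g$, and use (2). By homogeneity, the error of $T$ on $\mathcal F$ is at most $8\sqrt k\,\ell\,(2\beta+5n^{-2})$. ∎

For later use, the converse allows an arbitrary model and positive mis-specification.

**Proposition 2.2.2.** *Let $\mathcal H$ have pseudo-dimension at most $d$, and let $2\le k\le n/(300\log n)$. Suppose a smoother of size $k$ has error $\lambda$ on $\mathcal H-\mathcal H$, operator norm at most $K$, and squared Frobenius norm at most $Q$. Then there is an algorithm such that, under mis-specification at most $\varepsilon$,*
$$\|e\|_{L^1(\mu)}\le C\big((1+K)\varepsilon+\lambda\rho+\rho^2\big),$$
$$\mathbb E\|\phi-h\|_{L^2(\mu)}^2\le C\big((1+K)^2(\varepsilon^2+\rho^2)+Q/n\big).$$

*Proof.* **Initial fit.** Let $\hat L$ be the empirical squared loss on the first $\lfloor n/2\rfloor$ observations. Among members of $\mathcal H$ whose values on these observations lie in $[\frac18,\frac78]$, choose $\hat h$ minimizing $\hat L$ to within $1/n$. The function $h^*$ is almost surely a candidate. Put $R=\{x:\hat h(x)\in[\frac18,\frac78]\}$.

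We use two standard bounds.

- In a class of VC dimension at most $d$, the largest measure of a set that misses the sample has expectation at most $C\rho^2$ (Blumer et al., 1989).
- If $f$ ranges over $\mathcal H$ clipped to $[0,1]$, then $\mathbb E\sup_f\{\|f-h\|_{L^2(\mu)}^2-2(\hat L(f)-\hat L(h))\}\le C\rho^2$ (Györfi et al., 2002, Theorem 11.4 and the proof of Theorem 11.5).

Write $u=h^*-\hat h$ and $w=h-h^*$. Since $\mathbb E(\hat L(h^*)-\hat L(h))\le\varepsilon^2$, these bounds give
$$\mathbb E\,\mu(R^c)\le C\rho^2,\qquad \mathbb E\int_Ru^2\,d\mu\le C(\varepsilon^2+\rho^2). \tag{3}$$

**Correction.** From the remaining observations with features in $R$, form $b=\lfloor n/(8k)\rfloor$ disjoint blocks of size $k-1$. If there are too few observations, or if the point $x$ to be scored lies outside $R$, predict $\frac12$. By (3) and Markov's inequality, these cases contribute at most $C\rho^2$ to both claimed bounds.

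Otherwise, insert $x$ into each block at a uniformly random position $i$, and compute
$$\sum_{j\ne i}T_{ij}\,(Z_j-\hat h(X_j)).$$
Average over the blocks, add $\hat h(x)$, and clip to $[0,1]$. This defines $\phi(x)$.

**Analysis.** Before clipping, the prediction equals $h^*(x)+\zeta+\nu$. Here $\zeta$ and $\nu$ are the block averages of
$$(Tu-u)_i+(Tw)_i\qquad\text{and}\qquad\sum_{j\ne i}T_{ij}(Z_j-h(X_j)),$$
respectively.

Condition on the first half of the sample and on which later observations fall in $R$. If $x$ is drawn from $\mu_R=\mu(\cdot\mid R)$, each augmented block is an i.i.d. sample from $\mu_R$, independent of $i$. Therefore
$$\mathbb E|\zeta|\le\lambda\|u\|_{L^2(\mu_R)}+K\|w\|_{L^2(\mu_R)},$$
$$(\mathbb E\zeta^2)^{1/2}\le(1+K)\|u\|_{L^2(\mu_R)}+K\|w\|_{L^2(\mu_R)},\qquad \mathbb E\nu^2\le\frac Q{4kb}.$$

Given all features and positions, $\nu$ has mean zero, and Hoeffding's inequality gives $\Pr(|\nu|>t)\le2e^{-2bt^2}$. We have $b\ge32\log n$ and $h^*(x)\in[\frac18,\frac78]$. So clipping $h^*(x)+\nu$ changes its mean by at most $C/n$. Adding $\zeta$ before clipping changes the result by at most $|\zeta|$.

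Integrate over $x\in R$, average over the conditioning, and apply (3). Both bounds follow, since $\|w\|_{L^2(\mu)}\le\varepsilon$ and $\lambda\le1+K$. ∎

**Theorem 2.2.3.** *Let $\mathcal F$ be scale-closed with pseudo-dimension at most $d$. For $2\le k\le n/(300\log n)$,*
$$\frac{c\,\lambda_{36n}(\mathcal F)}{\sqrt n\log n}-\frac C{n^2}\ \le\ B_n(\tfrac12+\mathcal F)\ \le\ C\lambda_k(\mathcal F-\mathcal F)\,\rho+C\rho^2 .$$
*In particular, consider a family of such classes in which each difference class $\mathcal F-\mathcal F$ is contained in another member. For $0<\gamma\le\frac12$, the following are equivalent, with constants depending on the member:*

1. *every member has $B_n(\frac12+\mathcal F)=\tilde O(n^{-1/2-\gamma})$;*
2. *every member has $\lambda_{36n}(\mathcal F)=\tilde O(n^{-\gamma})$.*

*Proof.* The inequalities are Propositions 2.2.1 and 2.2.2 with $\varepsilon=0$. The lower bound shows that statement 1 implies statement 2. For the converse, use the upper bound with the largest admissible multiple of $36$ as $k$. ∎

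### 2.3 Model mis-specification, accuracy and bias

We next isolate two sources of bias. Proposition 2.3.1 concerns mis-specification. Proposition 2.3.2 concerns effects that belong to the model but are too weak to locate in the data.

**Proposition 2.3.1.** *If the feature space is infinite, $\frac12\in\mathcal H$ and $\varepsilon\le\frac12$, then $B_n(\mathcal H,\varepsilon,v)\ge\varepsilon/2$.*

*Proof.* Let $\mu$ be uniform on $N$ points, and let $h=\frac12+\varepsilon\xi$ with independent random signs $\xi(x)$. On the event that $x$ is not in the training set, $\xi(x)$ is independent of $\phi$. Thus
$$\mathbb E_\xi\|\tilde e\|_{L^1(\mu)}\ge-\mathbb E_\xi\int\xi\,\tilde e\,d\mu\ge\varepsilon(1-1/N)-n/N.$$
Let $N\to\infty$. ∎

A *link* $\sigma$ is one of $t\mapsto\frac12+\frac t4$, the normal distribution function $\Phi$, or the logistic function. Each is smooth and 1-Lipschitz, has $\sigma'(0)\ge\frac14$, and maps $[-1,1]$ into $[\frac18,\frac78]$. Inner products below are in $L^2(\mu)$.

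**Proposition 2.3.2.** *Fix $\mu$ and a set $\Omega$ of measure $\omega$. Let $(u_j,g_j,S_j)$, $j\le r$, be independent copies of a random triple consisting of two functions and a subset of $\Omega$. Suppose that, for some $a\in(0,1]$, $q\in(0,\omega]$, $N>0$ and $L\ge1$:*

1. *$|u|,|g|\le\mathbf 1_S$, $\mu(S)\le q$, and $\Pr(x\in S)\le a/(2r)$ for every $x$;*
2. *$\mathbb E\langle u,g\rangle\ge aq$;*
3. *$\mathbb E\langle g,\chi\rangle^2\le(q/N)\langle\chi,\chi\rangle$ for every fixed $\chi\in L^2(\mu)$;*
4. *with probability at least $1-n^{-3}$, no point lies in more than $L$ of the sets $S_j$.*

*Suppose $\mathcal H$ contains $\sigma(\sum_jc_ju_j)$ for all realizations and all real $c_j$. If $1/n\le v\le1$ and $N\ge C_0\,n\min(v,\omega)$, then*
$$B_n(\mathcal H,0,v)\ge c\,rq\min\{(nq)^{-1/2},L^{-1}\}-n^{-3}.$$
*The constants $c$ and $C_0$ depend only on $a$.*

*Proof.* Fix an algorithm of accuracy $v$. Let $\delta=c_1\min\{(nq)^{-1/2},L^{-1}\}$ for a small constant $c_1$, and take independent random signs $\xi_j$. Define $h$ by clipping $\delta\sum_j\xi_ju_j$ to $[-1,1]$ and applying $\sigma$. Define $h_j$ in the same way with the $j$th term removed. On the event in condition 4 no clipping occurs, so all these risks are correctly specified.

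Let $M_j$ be the indicator of $\Omega\setminus\bigcup_{l\ne j}S_l$, and put $G_j=g_jM_j$. The functions $G_j$ have disjoint supports, so
$$\|\tilde e\|_{L^1(\mu)}\ge\sum_j\xi_j\Big(\langle G_j,h\rangle-\langle G_j,1\rangle\langle h,1\rangle-\mathbb E_h\langle G_j,\tilde\phi\rangle\Big), \tag{4}$$
where $\mathbb E_h$ is expectation over training under $h$. We average the three terms over the triples and signs.

**First term.** On the support of $G_j$ we have $h=\sigma(\delta\xi_ju_j)$. By condition 1, multiplying by $M_j$ removes expected mass at most $aq/2$ from $S_j$. Condition 2 and Taylor's theorem give
$$\mathbb E\,\xi_j\langle G_j,h\rangle\ge\sigma'(0)\,\delta aq/2-C\delta^2q\ge a\delta q/16 .$$

**Second term.** Replacing $h$ by $h_j$ makes its expectation zero, because $\xi_j$ is independent of $(G_j,h_j)$. Also $|\langle h-h_j,1\rangle|\le\delta q$, and $\mathbb E\langle g_j,M_j\rangle^2\le q/N$ by condition 3. The term therefore contributes at most $\delta q\sqrt{q/N}$ in absolute value.

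**Third term.** Let $\Lambda$ be the likelihood ratio of the training set under $h$ relative to $h_j$. Then
$$\mathbb E_{h_j}(\Lambda-1)^2\le(1+10\delta^2q)^n-1\le Cn\delta^2q .$$
Put $\chi=\tilde\phi-\mathbb E_{h_j}\tilde\phi$. Using the independence of $\xi_j$ again, together with $\mathbb E_{h_j}\Lambda=1$, we get
$$\mathbb E\big[\xi_j\,\mathbb E_h\langle G_j,\tilde\phi\rangle\big]=\mathbb E\big[\xi_j\,\mathbb E_{h_j}\big((\Lambda-1)\langle g_j,M_j\chi\rangle\big)\big].$$

When training takes place under $h_j$, the function $M_j\chi$ is independent of $g_j$. Its expected squared norm is at most $\omega$, since $|\tilde\phi|\le1$. It is also at most $v+n^{-3}$, by the accuracy requirement and condition 4. Cauchy–Schwarz and condition 3 bound the term in absolute value by
$$C\delta q\sqrt{n\min(v,\omega)/N}.$$

Since $q\le n\min(v,\omega)$, a large $C_0$ makes the second and third terms together at most $a\delta q/32$. So the average of (4) is at least $ar\delta q/32$. Realizations outside the event in condition 4 contribute at most $2n^{-3}$ to the average of $\|\tilde e\|_{L^1(\mu)}$. The claim follows from (1). ∎

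### 2.4 Variable omission

Let $\mathcal H_{s,D}$ consist of the affine functions on $\mathbb R^D$ that use at most $s$ features, where $D\ge2$ and $1\le s\le D$. Every relevant variable is in the data, but the algorithm does not know which ones they are. By Sauer's lemma, the pseudo-dimension is $O(s\log D)$.

We first construct a smoother for a linear space.

**Lemma 2.4.1.** *For every subspace $V\subseteq\mathbb R^k$ of dimension at most $p$, there are a set $E$ of at most $2p$ indices and a matrix $T$ with the following properties:*

- *$T$ has zero diagonal and rows of norm at most one, and its rows in $E$ vanish;*
- *$\|T\|_{\rm op}\le2$ and $\|T\|_F^2\le2p$;*
- *$(Tu)_i=u_i$ for all $u\in V$ and $i\notin E$.*

*Proof.* We use Lemma 1 of Cohen et al. (2015). It provides a diagonal matrix $W$ with entries in $[0,1]$, at most $2p$ of them different from one, such that the orthogonal projection $P$ onto $WV$ has $P_{ii}\le\frac12$ for every $i$.

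Let $E=\{i:W_{ii}\ne1\}$. For $i\notin E$ and $j\ne i$, set $T_{ij}=P_{ij}W_{jj}/(1-P_{ii})$. Set all other entries to zero.

The identity $PWu=Wu$ gives the last property. The squared norm of row $i$ is at most $P_{ii}/(1-P_{ii})\le2P_{ii}\le1$, and $\operatorname{tr}P\le p$. Finally, $\|P-\operatorname{diag}P\|_{\rm op}\le1$ gives the operator bound. ∎

In the next theorem, $\tilde\Theta$ hides powers of $\log(nD)$.

**Theorem 2.4.2.** *If $(\varepsilon^2+s/n)\log^C(nD)\le v\le1$, then*
$$B_n(\mathcal H_{s,D},\varepsilon,v)=\begin{cases}\tilde\Theta\big(\varepsilon+\sqrt{s/n}\big)&\text{if }v\le cD/n,\\[2pt] \tilde\Theta\big(\varepsilon+\sqrt{sD}/n\big)&\text{if }v\ge CD/n.\end{cases}$$
*For $\varepsilon=0$ and $v=1$, the rate is $\tilde\Theta(\sqrt{s\min(D,n)}/n)$ for every $D$.*

*Proof.* **Upper bounds.** Apply Proposition 2.2.2 with the largest admissible $k$. The smoother $T=0$ gives the first rate for every $D$. Lemma 2.4.1, applied to all affine functions, gives
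$$\lambda\le\sqrt{2(D+1)/k},\qquad K=2,\qquad Q=2(D+1),$$
and hence the second rate. In each case the accuracy bound is at most $v$.

**Lower bounds.** Let $r=\max(1,\lfloor s/2\rfloor)$, and let $b$ be the largest power of two with $2rb\le D$. Put $N=2rb\ge D/2$. Form a block diagonal matrix from $2r$ Hadamard matrices of order $b$. Its $N$ rows, padded with zeros, form $\Omega\subset\mathbb R^D$. Give each row mass $\omega/N$, place the remaining mass at the origin, and restrict the feature space to these points.

Let $u=g$ be a uniformly chosen one of the first $N$ features, and let $S$ be its block. These features are orthogonal, with squared norm $q=\omega/(2r)$. So conditions 1–3 of Proposition 2.3.2 hold with $a=1$. Some block is selected $L$ or more times with probability at most $2r\,2^{-L}$. So condition 4 holds with $L=O(\log n)$.

We may always take $\omega=\min\{1,N/(C_0n)\}$, and we may take $\omega=1$ when $v\le cD/n$. In either case $nq\ge c$. With the linear link, Proposition 2.3.2 gives the lower bound $c\sqrt{s\omega/n}/\log n$. Proposition 2.3.1 supplies the term $\varepsilon$. ∎

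The transition occurs at $D/n$, the variance of the regression that omits nothing. Any algorithm that is substantially more accurate than this has worst-case bias as large as the sparse estimation error $\sqrt{s/n}$, up to logarithms.

### 2.5 Neural networks

Let $\mathcal N_m$ be the class of functions
$$x\mapsto a_0+\sum_{j=1}^ma_j\,(w_j^\top x-b_j)_+,\qquad x\in\mathbb R^D .$$
From now on $D\ge2$ is fixed, and constants may depend on it. The pseudo-dimension of $\mathcal N_m$ is $O(m\log m)$ (Bartlett et al., 2019).

We use the following theorem of Chazelle and Welzl (1989), in the form that follows from the packing bound of Haussler (1995).

**Ordering theorem.** *Suppose that any $j$ sets from a family divide the space into at most $C_1j^D$ classes according to membership. Then any $k$ points can be ordered so that each set in the family separates at most $C_2k^{1-1/D}$ consecutive pairs. Here $C_2$ depends only on $C_1$ and $D$.*

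Halfspaces in $\mathbb R^D$ satisfy the hypothesis.

**Theorem 2.5.1.** *If $m\ge3$ and $(\varepsilon^2+m/n)\log^Cn\le v\le1$, then*
$$B_n(\mathcal N_m,\varepsilon,v)=\tilde\Theta\left(\varepsilon+\min\Big\{\sqrt{\frac mn},\ \frac{m}{\sqrt n\,(nv)^{1/(2D)}}\Big\}\right).$$
*For $\varepsilon=0$, the lower bound holds even if the features are known to be standard normal.*

*Proof.* **Upper bound.** The smoother $T=0$ gives the first term of the minimum. For the second term, take $k=\lfloor c\,nv/\log n\rfloor$ and build a smoother in rounds. Initially all $k$ points are active. While at least $4(D+1)$ points are active, do the following:

1. Order the active points by the ordering theorem for halfspaces.
2. Cut the order into consecutive segments with between $4(D+1)$ and $8(D+1)$ points.
3. In each segment, apply Lemma 2.4.1 to the affine functions. Points outside $E$ receive their rows of $T$ and become inactive.

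The points left at the end receive zero rows. Each round at least halves the number of active points and contributes a matrix of operator norm at most $2$. Different rounds fill different rows, so $K\le C\sqrt{\log k}$. Also $Q\le k$.

A function $u\in\mathcal N_m-\mathcal N_m$ has at most $2m$ units. It agrees with an affine function on every segment that is not split by the halfspace of any unit. Summing the ordering bound over the rounds shows that $u-Tu$ has at most $Cmk^{1-1/D}$ nonzero entries. Cauchy–Schwarz gives
$$\lambda\le C(1+K)\sqrt m\,k^{-1/(2D)}.$$
Proposition 2.2.2 now gives accuracy $v$ and the stated bias. Its term $\rho^2$ is absorbed because $(nv)^{1/(2D)}\le\sqrt n$.

**Lower bound.** Let $\mu$ be standard normal and $\Omega=\mathbb R^D$. The hat function $\kappa(t)=(1-|t|)_+$ uses three ReLU units. It is not a polynomial on $(-1,1)$. Hence there is a smooth function supported in $(-1,1)$ whose $D$th derivative $\psi$ satisfies $|\psi|\le1$ and $\int\psi\kappa>0$. The Fourier transform $\hat\psi$ is bounded and vanishes to order $D$ at zero, so
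$$|\hat\psi(t)|^2\le C|t|^{D-1}\qquad(t\in\mathbb R). \tag{5}$$

Put $r=\lfloor m/3\rfloor$ and $q=c_2\min\{1/m,(nv)^{-1/D}\}$, with $c_2$ small. Draw $w$ uniformly from the unit sphere and $b$ uniformly from $[-1,1]$. Set
$$u(x)=\kappa\Big(\frac{w^\top x-b}q\Big),\qquad g(x)=\psi\Big(\frac{w^\top x-b}q\Big),\qquad S=\{|w^\top x-b|\le q\}.$$
We check the conditions of Proposition 2.3.2.

*Conditions 1 and 2.* We have $\mu(S)\le q$ and $\Pr(x\in S)\le q$. For small $q$,
$$\langle u,g\rangle=q\int\kappa(t)\psi(t)\,\Phi'(b+qt)\,dt\ge aq$$
with a constant $a>0$. Both conditions follow for small $c_2$.

*Condition 3.* This is the Plancherel calculation for ridgelets (Candès, 1999). Let $F$ be $\chi$ times the density of $\mu$, so that $\int F^2dx\le\langle\chi,\chi\rangle$. For fixed $w$, the Fourier transform of $b\mapsto\langle g,\chi\rangle$ has modulus $q|\hat\psi(qt)||\hat F(tw)|$. Plancherel's identity, (5) and polar coordinates give
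$$\mathbb E\langle g,\chi\rangle^2\le Cq^{D+1}\iint|t|^{D-1}|\hat F(tw)|^2\,dt\,dw\le Cq^{D+1}\langle\chi,\chi\rangle .$$
So we may take $N=q^{-D}/C$, which exceeds $C_0nv$ for small $c_2$.

*Condition 4.* Almost surely, any $D$ of the directions are linearly independent. If $L>D$ slabs meet, their intersection therefore has a vertex. This vertex is determined by boundary hyperplanes of $D$ slabs and lies in $L-D$ other, independent slabs. By a union bound, this has probability at most $(2r)^D(rq)^{L-D}$. Since $rq\le\frac12$ and $r\le n$, we may take $L=O(\log n)$.

Finally, $nq\ge c$. With the linear link, Proposition 2.3.2 gives the lower bound $c\,m\sqrt{q/n}/\log n$. This is the stated minimum up to a logarithmic factor. Proposition 2.3.1 supplies the term $\varepsilon$. ∎

The affected group need not have a complicated description.

**Corollary 2.5.2.** *For every algorithm there are a correctly specified DGP for $\mathcal N_3$, with standard normal features, and a group defined by one linear inequality, such that*
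$$\Pr(A=1)\Pr(A=0)\,|\tau|\ge c\,n^{-1/2-1/(2D)}.$$

*Proof.* Use the construction above with $r=L=v=1$. No clipping occurs, so the proof of Proposition 2.3.2 gives a realization with $|\langle g,\tilde e\rangle|\ge c\sqrt{q/n}$. The identity $\psi(t)=\int\psi'(z)\mathbf 1\{t\ge z\}\,dz$ expresses $g$ as a signed mixture of halfspace indicators with bounded total weight. One of these halfspaces has the required covariance with $e$. ∎

## 3 Classification

We now turn to risk scores obtained through a probit or logit link. With a linear index, the zero-bias conclusion of Fu, Liang and Zhang holds up to an error of nearly $1/n$. Among general fixed architectures, the three-unit network is already the worst case.

### 3.1 Data generating process

The label is binary, with $\Pr(Z=1\mid X)=h(X)$ and $X\in\mathbb R^D$. The model consists of risk scores $\sigma(f(x))$, where $\sigma$ is the probit or logit link and $f$ ranges over a fixed parametric family. Errors are measured against the true risk, as in Section 1.2. Constants in this section may depend on the model.

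### 3.2 Linear index

**Proposition 3.2.1.** *For $\mathcal H=\{\sigma(\beta_0+\beta^\top x)\}$,*
$$B_n(\mathcal H,\varepsilon,1)\le C\varepsilon+\tilde O(1/n).$$

*Proof.* The condition $h^*(X)\in[\frac18,\frac78]$ places the index of $h^*$ in $[-2,2]$. Both links are analytic on the disc of radius $3$. So on $[-2,2]$ they are within $1/n$ of a polynomial of degree $O(\log n)$. Shrinking this polynomial toward $\frac12$ by the factor $1-3/n$ keeps the resulting approximation of $h^*$ in $[\frac18,\frac78]$.

The DGP therefore has mis-specification at most $\varepsilon+C/n$ for a linear space of polynomials of dimension $O(\log^Dn)$. Apply Lemma 2.4.1 and Proposition 2.2.2 to that space. ∎

### 3.3 General index

A *fixed architecture* is a family of functions computed from the features and finitely many real parameters by a fixed finite sequence of operations. The allowed operations are arithmetic, comparisons, $\exp$, $\log$ and $\Phi$. This includes decision trees, finite mixtures of probits, and deep networks with ReLU, sigmoid or softmax units.

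**Theorem 3.3.1.** *Let $\mathcal H$ be a fixed architecture on $\mathbb R^D$, and let $(\varepsilon^2+1/n)\log^Cn\le v\le1$. Then*
$$B_n(\mathcal H,\varepsilon,v)\le C\varepsilon+\tilde O\big(n^{-1/2}(nv)^{-1/(2D)}\big).$$
*If $\mathcal H$ contains $\sigma\circ\mathcal N_3$, then also*
$$B_n(\mathcal H,\varepsilon,v)\ge c\big(\varepsilon+n^{-1/2}(nv)^{-1/(2D)}\big).$$

*Proof.* **Upper bound.** The allowed operations are definable in an o-minimal structure (Wilkie, 1999). In such a structure, a definable family of sets with $p$ parameters has $O(j^p)$ traces on any $j$ points (Johnson and Laskowski, 2010).

This has two consequences. First, $\mathcal H$ has finite pseudo-dimension. Second, regarding $x\in\mathbb R^D$ as the parameter, any $j$ sets of the form
$$\{x:u(x)>t\},\qquad u\in\mathcal H-\mathcal H,\quad t\in\mathbb R,$$
divide $\mathbb R^D$ into $O(j^D)$ classes.

Order the $k$ points so that each such set separates at most $\Gamma=Ck^{1-1/D}$ consecutive pairs. Let $T$ predict each value by its successor, and the last value by its predecessor. Then $K\le\sqrt2$ and $Q=k$.

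At most $\|u\|_2^2/t^2$ entries of $u$ have modulus at least $|t|$. So the level set at height $t$ also separates at most $2\|u\|_2^2/t^2$ consecutive pairs. Integrating over heights gives
$$\|u-Tu\|_1\le2\sum_{i<k}|u_{i+1}-u_i|\le2\int_{\mathbb R}\min\Big\{\Gamma,\frac{2\|u\|_2^2}{t^2}\Big\}dt=8\sqrt{2\Gamma}\,\|u\|_2 .$$
Thus $\lambda\le Ck^{-1/(2D)}$. Apply Proposition 2.2.2 with $k=\lfloor c\,nv/\log n\rfloor$.

**Lower bound.** Use the construction of Theorem 2.5.1 with $r=L=1$, and apply Proposition 2.3.2 with the link $\sigma$. Combine the result with Proposition 2.3.1. ∎

## 4 Discussion

In the models for which we have matching bounds, the least achievable bias is the sum of two terms, up to logarithmic factors. One is the mis-specification $\varepsilon$. The other persists with unbiased data, a correct model and the best algorithm. Replacing a linear model by a network can lower the first term while raising the second from about $1/n$ to nearly the full estimation error.

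These are worst-case results. The hard DGP changes with $n$, and the affected group may depend on the algorithm. The general characterization compares a model with its difference class, and we have determined the dependence on model size only for sparse linear models and shallow networks. The upper bounds assume risks bounded away from zero and one, and they use a least squares fit that may be computationally expensive. Whether efficient training methods attain the same rates remains open.

## References

- A. Abadie and G. Imbens (2011). Bias-corrected matching estimators for average treatment effects. *J. Bus. Econ. Statist.* 29.
- A. Angelopoulos (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
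- T. Cai and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- E. Candès (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6.
- B. Chazelle and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.
- I. Chen, F. Johansson and D. Sontag (2018). Why is my classifier discriminatory? *NeurIPS*.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- A. Derumigny and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- D. Firth (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80.
- R. Fu, Y. Liang and P. Zhang (2021). Model mis-specification and algorithmic bias. arXiv preprint.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
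- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- D. Hirshberg and S. Wager (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- H. Johnson and M. Laskowski (2010). Compression schemes, stable definable families, and o-minimal structures. *Discrete Comput. Geom.* 43.
- M. Kim, A. Ghorbani and J. Zou (2019). Multiaccuracy: black-box post-processing for fairness in classification. *AIES*.
- R. Liu and L. Brown (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* 21.
- K. Than (2026). No-free-fairness: fundamental limits and trade-offs in learning systems. arXiv:2606.17810.
- J. Tukey (1977). *Exploratory Data Analysis*. Addison-Wesley.
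- A. Wilkie (1999). A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5.
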